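\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\agw}{\alpha_{GW}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Exceeding the Goemans--Williamson ratio\\ in almost linear time and linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
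\maketitle

\begin{abstract}
Shinde, Narayanan and Saunderson used Gaussian sampling to approximate \textsc{MaxCut} on $n$ vertices within $\agw(1-\epsilon)$ in $\mathcal O(n)$ working memory, at a cost of about $n^3/\epsilon^3$ matrix-vector multiplications. Faster first-order methods are known, but they too lose a factor $1-\epsilon$ and pay a power of $1/\epsilon$. In this paper, we remove the loss. For every weighted graph with $m\ge n$ edges, and more generally for every diagonally dominant cost matrix, our algorithm achieves the ratio $\agw+e^{-\mathcal O(\sqrt{\log n})}$ in time $m\,e^{\mathcal O(\sqrt{\log n})}=m^{1+o(1)}$ and $\mathcal O(n)$ working memory. It samples from a sequence of slightly perturbed semidefinite programs, rounds the sum of the samples, and makes one step of local improvement. The analysis rests on a quadratic inequality valid for all cuts and on a lower bound for the local covariance of vector embeddings of a finite graph.
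\end{abstract}

\section{Introduction}

An approximation algorithm based on a semidefinite program (SDP) has two stages: solving the relaxation and rounding the solution. On large instances the first stage is the expensive one, and even its $n\times n$ output may not fit in memory. Shinde, Narayanan and Saunderson~\cite{SNS} observed that many rounding schemes need only one Gaussian vector whose covariance is the solution, and they showed how to generate such a vector in linear memory.

Their method solves the relaxation up to an error $\epsilon$. The error reappears in the approximation ratio, and the running time is polynomial in $1/\epsilon$. In this paper, we use the freedom of choosing among near-optimal solutions to gain more in the rounding stage than is lost in the first stage.

\subsection{Motivating Example: Maximum Cut Problem}

Consider the problem
\begin{equation}\tag{MaxCut}
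\opt=\max_{w\in\{-1,1\}^n} w^TCw,
\end{equation}
where $C$ is symmetric and diagonally dominant, that is, $C_{ii}\ge\sum_{j\ne i}|C_{ij}|$ for all $i$. The maximum cut of a weighted graph is the case where $4C$ is its Laplacian. Goemans and Williamson~\cite{GW} maximize $\langle C,X\rangle$ over positive semidefinite (PSD) matrices with unit diagonal and output the signs of a sample from $\mathcal N(0,X)$. This has expected value at least $\agw\opt$, where $\agw\approx0.878$.

\begin{definition}
The input is held in read-only storage, and the \emph{working memory} of an algorithm is the largest number of further numbers that it holds at one time.
\end{definition}

We assume that the nonzero entries of $C$ are listed row by row, and we write $m$ for their number plus $n$. As in~\cite{SNS}, we count operations on real numbers, including draws of Gaussian and uniform random variables. In these terms, the main theorem of~\cite{SNS} gives $\E[w^TCw]\ge\agw(1-\epsilon)\opt$ in time $\mathcal O(mn^3\epsilon^{-3}\log(2n)\log(4n/\epsilon))$, with a working memory of $3n$ numbers.

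\subsection{Our Contributions}

\paragraph{Approximation algorithm for \textsc{MaxCut}} We improve both the ratio and the running time of that theorem, and keep the working memory linear. The following is a short form of Theorem~\ref{thm:main}.

\begin{theorem}
There is a randomized algorithm that, given a diagonally dominant matrix $C$, runs in time $m\,e^{\mathcal O(\sqrt{\log n})}$, uses $\mathcal O(n)$ working memory, and returns $w\in\{-1,1\}^n$ with
\[
\E[w^TCw]\ \ge\ \Big(\agw+e^{-\mathcal O(\sqrt{\log n})}\Big)\opt .
\]
\end{theorem}

In particular, the guarantee of~\cite{SNS} holds with $\epsilon=0$ in time $m^{1+o(1)}$. No assumption is made on the degrees or the weights.

\paragraph{Penalties built from samples} We strengthen the relaxation by quadratic penalties that are determined by earlier samples and can be stored in $\mathcal O(n)$ numbers. On graphs of large degree, the penalty comes from an inequality that every cut satisfies (Lemma~\ref{lem:valid}).

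\paragraph{Local covariance of embeddings} Suppose that adjacent vertices of a graph are assigned correlated vectors. On an infinite tree of large degree, every step can introduce an entirely new direction. We show that on $n$ vertices the new directions must overlap by $e^{-\mathcal O(\sqrt{\log n})}$, and that this bound is sharp (Lemma~\ref{lem:cov}).

\subsection{Related Work on Fast, Low Memory and Improved Algorithms}

Arora and Kale~\cite{AK} solved the \textsc{MaxCut} relaxation in nearly linear time for fixed $\epsilon$; see Trevisan~\cite{Tre} for general degrees. Lee and Padmanabhan~\cite{LP} obtain the ratio $\agw(1-\epsilon)$ in time $m\epsilon^{-3.5}$, up to logarithmic factors. Yurtsever et al.~\cite{YTFUC} save memory by sketching the matrix variable. These methods approximate the basic relaxation, whose integrality ratio is $\agw$~\cite{FS}, and their running time bounds diverge as $\epsilon\to0$. We use a solver of this kind as a subroutine, and we average solutions by adding Gaussian samples as in~\cite{SNS}.

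A second line of work exceeds $\agw$ on special instances, using the relaxation with triangle inequalities. Feige, Karpinski and Langberg~\cite{FKL} introduced local improvement after hyperplane rounding, and gained $\Omega(d^{-4})$ on graphs of maximum degree $d$. Hsieh and Kothari~\cite{HK} improved the gain to $\Omega(1/(d^2\log d))$, and Buhai et al.~\cite{BGH} to $\Omega(1/(d\log d))$. Chang, Ghoshal and Lee~\cite{CGL} obtain a gain when the solution has small dimension. With $d$ as large as $n-1$, the degree bounds give an inverse polynomial gain. Our gain is $n^{-o(1)}$ on every graph. We take the local improvement step from~\cite{FKL}, its analysis through the power series of the arcsine from~\cite{HK}, and the use of added noise from Zwick~\cite{Zwick}.

A constant gain is ruled out under the Unique Games Conjecture~\cite{KKMO,MOO}, and a recent preprint~\cite{OAI} shows it to be NP-hard. One should therefore expect the gain to tend to zero with $n$.

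\subsection{Notations}

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For a quadratic form $Q(f)=f^TMf$ and a matrix $X$, we put $Q[X]=\langle M,X\rangle$. This is the mean of $Q$ under $\mathcal N(0,X)$. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change from line to line.

\subsection{Outline}

Section~\ref{sec:prelim} describes the SDP subroutine and the rounding schemes. Section~\ref{sec:algo} gives the algorithm and bounds its time and memory. Section~\ref{sec:cov} proves the bound on local covariance, and Section~\ref{sec:maxcut} proves the approximation guarantee. Section~\ref{sec:disc} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Cost Matrix as a Signed Graph}

Indices with no nonzero off-diagonal entry do not affect the problem, so we discard them and assume $n\ge2$. Let $W=\sum_{i\ne j}|C_{ij}|$ and $s_{ij}=\sign C_{ij}$. A random directed edge is the pair $(i,j)$, $i\ne j$, with probability $|C_{ij}|/W$. This law is symmetric. Let $\nu$ be the law of either endpoint, and let $P_{ij}$ be the probability of $j$ given $i$.

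We write $\E_i$, $\E_{ij}$ and $\E_{j|i}$ for the corresponding averages. In $\E_{ijk}$, the vertices $j$ and $k$ are independent random neighbors of $i\sim\nu$. The symbols $\E$ and $\Pr$ without subscripts refer to all the randomness present, including that of the vertices. Put
\[
\|f\|_\nu^2=\E_if_i^2,\qquad (Af)_i=\E_{j|i}\,s_{ij}f_j,\qquad \Phi(f)=\E_{ij}\,s_{ij}f_if_j,\qquad \val(w)=\frac{1+\Phi(w)}2 .
\]
We call the elements of $\{-1,1\}^n$ cuts. For a cut $w$,
\begin{equation}\label{eq:reduce}
w^TCw=(\Tr C-W)+2W\val(w),\qquad\text{where }\Tr C\ge W.
\end{equation}
Hence an approximation ratio for $\val$ is also one for $w^TCw$.

Two standard Gaussians with correlation $t$ have the same sign with probability $\Gamma(t)=\frac12+\frac1\pi\arcsin t$. By definition, $\agw$ is the minimum of $2\Gamma(t)/(1+t)$ on $(-1,1]$. It is attained at $\rho=0.68915\ldots$~\cite{GW}. We put $\sigma=\sqrt{1-\rho^2}$ and, for scalar or vector valued $f$,
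\[
\partial_{ij}f=s_{ij}f_j-\rho f_i .
\]

\subsection{Sampling from a Near-Optimal Solution}

We call $X$ \emph{$\delta$-feasible} if $X\succeq0$ and $|X_{ii}-1|\le\delta$ for all $i$. The next lemma is a version of the known matrix exponential methods~\cite{AK,BKF,Lin}. Appendix~\ref{app:oracle} contains a proof that accounts for the memory.

\begin{lemma}\label{lem:oracle}
Let $Q$ be a quadratic form with $|Q(f)|\le2\|f\|_\nu^2$, and let $\delta,\omega\in(0,1/2)$. With probability at least $1-\omega$, one can compute a description of a $\delta$-feasible matrix $X$ such that
\[
Q[X]\ge Q(x)-\delta\qquad\text{for every cut }x.
\]
Computing the description, and drawing each sample from $\mathcal N(0,X)$, takes $(\delta^{-1}\log(n/\omega))^{\mathcal O(1)}$ evaluations of the gradient of $Q$ and operations on vectors in $\R^n$. Apart from the gradient evaluations, the working memory is $\mathcal O(n)$.
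\end{lemma}

\subsection{When Hyperplane Rounding Can Be Improved}

Let $X$ be $\delta$-feasible, $\delta\le1/10$. Let $v_i$ be Gram vectors of $X$, and let $\bar v_i=v_i/\|v_i\|$. For every edge, write
\[
s_{ij}\bar v_j=\rho_{ij}\bar v_i+\sqrt{1-\rho_{ij}^2}\;u_{ij},\qquad \|u_{ij}\|=1,\quad u_{ij}\perp v_i .
\]
If $|\rho_{ij}|=1$, take $u_{ij}$ in a new orthogonal direction. With $t_{ijk}=\langle u_{ij},u_{ik}\rangle$, define the \emph{spread} and the \emph{skew} of $X$ by
\[
V(X)=\E_{ij}(\rho_{ij}-\rho)^2,\qquad S(X)=\E_{ijk}\arcsin t_{ijk}.
\]
Since $\big|\sqrt{1-\rho_{ij}^2}-\sigma\big|\le 2|\rho_{ij}-\rho|/\sigma$, we have
\begin{equation}\label{eq:close}
\|\partial_{ij}v-\sigma u_{ij}\|=\mathcal O(|\rho_{ij}-\rho|+\delta),\qquad |\Phi[X]-\E_{ij}\rho_{ij}|\le\delta .
\end{equation}
Each moment $\E_{ijk}t_{ijk}^d=\E_i\|\E_{j|i}u_{ij}^{\otimes d}\|^2$ is nonnegative. For $d=2l+1$, the coefficient of $t^d$ in $\arcsin t$ is $\binom{2l}{l}4^{-l}/d\ge d^{-2}$. Therefore
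\begin{equation}\label{eq:moments}
0\le\E_{ijk}\,t_{ijk}^d\le d^2S(X)\qquad\text{for every odd }d .
\end{equation}

Given $g\sim\mathcal N(0,X)$ and $\eta\in(0,1/10]$, we form three cuts:
\begin{itemize}
\item $w^0=\sign(g)$;
\item $w^1=\sign(g+\eta\zeta)$, where $\zeta\sim\mathcal N(0,I)$ is independent of $g$;
\item $w^2$, obtained from $w^0$ by flipping each $i$ with $w^0_i(Aw^0)_i<0$ independently with probability $\eta^2$.
\end{itemize}

\begin{lemma}\label{lem:round}
Let $\beta=\agw(1+\Phi[X])/2$. Then
\begin{align}
\E\val(w^0)&\ge\beta-\delta,\label{eq:r0}\\
\E\val(w^1)&\ge\beta+c\,\eta V(X)-\mathcal O(\eta^2+\delta),\label{eq:r1}\\
\E\val(w^2)&\ge\beta+c\,\eta^3S(X)-\mathcal O(\eta^3V(X)+\eta^4+\delta).\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
Let $D(t)=\Gamma(t)-\agw(1+t)/2\ge0$. Since $\E\val(w^0)=\E_{ij}\Gamma(\rho_{ij})$, the bound \eqref{eq:r0} follows from \eqref{eq:close}.

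\paragraph{Added noise} On $[0,1]$, the function $D$ is strictly convex, with $D(\rho)=D'(\rho)=0$ and $D''(\rho)>0$. So $D(t)\ge c(t-\rho)^2$ there. On $(-1,0]$ it is positive by concavity, and $D(t)/\sqrt{1+t}\to\sqrt2/\pi$ as $t\to-1$. So $D(t)\ge c\sqrt{1+t}$ there.

The noise changes the correlation $t=\rho_{ij}$ to $\theta t$, where $1-2\eta^2\le\theta\le1-\eta^2/2$. Hence
\[
\Gamma(\theta t)-\agw\frac{1+t}2\ \ge\
\begin{cases}
D(\theta t)\ge c\eta, & t\le0,\\
D(\theta t)-\eta^2\ge c(t-\rho)^2-\mathcal O(\eta^2), & t\ge0 .
\end{cases}
\]
In both cases this is at least $c\eta(t-\rho)^2-\mathcal O(\eta^2)$. Averaging over edges gives \eqref{eq:r1}.

\paragraph{Local improvement} Write $a_-=\max(-a,0)$. The flips are independent, the graph has no loops, and $|\Phi(f)|\le\|f\|_\nu^2$. Therefore
\begin{equation}\label{eq:flip}
\E[\Phi(w^2)\mid w^0]=\Phi(\E[w^2\mid w^0])\ge\Phi(w^0)+4\eta^2\,\E_i\big(w_i^0(Aw^0)_i\big)_--4\eta^4 .
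\end{equation}
Realize $g_i=\langle\gamma,v_i\rangle$ with $\gamma$ a standard Gaussian vector, and fix $i$. The variable $\Psi_i=\E_{j|i}\sign\langle\gamma,u_{ij}\rangle$ is symmetric, bounded by $1$ and independent of $g_i$. Given $g_i$, the mean of $(w_i^0\Psi_i)_-$ is thus at least half the mean of $\Psi_i^2$. Averaged over $i$, this lower bound equals $S(X)/\pi$.

Now condition on $|\langle\gamma,\bar v_i\rangle|\le\eta$. The probability of this event is $\Theta(\eta)$ and does not depend on $i$. If $|\rho_{ij}-\rho|\le1/10$, then $s_{ij}w^0_j=\sign\langle\gamma,u_{ij}\rangle$ unless $|\langle\gamma,u_{ij}\rangle|\le2\eta$, which has probability at most $2\eta$. The remaining edges have measure at most $100V(X)$. So the conditional mean of $|(Aw^0)_i-\Psi_i|$, averaged over $i$, is at most $4\eta+200V(X)$. It follows that
\[
\E\big(w_i^0(Aw^0)_i\big)_-\ge c\eta S(X)-\mathcal O(\eta^2+\eta V(X)).
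\]
Together with \eqref{eq:flip} and \eqref{eq:r0}, this proves \eqref{eq:r2}.
\end{proof}

\section{Penalized SDPs with Gaussian Sampling}\label{sec:algo}

\subsection{Idea of the Algorithm}

By Lemma~\ref{lem:round}, rounding fails to gain only if the spread and the skew are both small. Then the vectors $\partial_{ij}v$ around a typical vertex $i$ look symmetric under negation. A cut $x$ does not look like this, because $x_i\partial_{ij}x$ takes only the values $1-\rho$ and $-1-\rho$. We add to the objective a small quadratic term that rewards this difference. An optimal cut competes in each perturbed problem, so the solutions that we find must share some of its asymmetry.

Let $C_0$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:params}
\kappa=\big\lceil e^{C_0\sqrt{\log n}}\big\rceil^{-1},\qquad \tau=\kappa^{25},\qquad\eta=\tau^9,\qquad\lambda=\eta^5,\qquad\delta=\eta^6 .
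\end{equation}
Except in bounds on time and memory, the constants in $\mathcal O(\cdot)$ below do not depend on $C_0$. We may thus take $\kappa$ smaller than any absolute constant. The choice of penalty depends on
\[
\chi=\E_{ijk}\one[j=k]=\E_i\sum\nolimits_jP_{ij}^2,
\]
which equals $1/d$ for an unweighted $d$-regular graph.

\begin{algorithm}[ht]
\caption{Penalized Gaussian Sampling for \textsc{MaxCut}}\label{alg:main}
\DontPrintSemicolon
\KwIn{A diagonally dominant matrix $C$}
\KwOut{A cut $w$}
Compute $\chi$. Take $N$ and $R_1,\dots,R_N$ from Section~\ref{sec:small} if $\chi>\kappa^{24}$, and from Section~\ref{sec:large} otherwise\;
$g\leftarrow0$\;
\For{$r=1,\dots,N$}{
Apply Lemma~\ref{lem:oracle} to $Q=\Phi+\lambda R_r$, with $\omega=\delta/(2N)$, to obtain $X^r$\;
Draw independent samples $f^r,g^r\sim\mathcal N(0,X^r)$\;
$g\leftarrow g+g^r/\sqrt N$\;
Use $f^r$ to update the data defining $R_{r+1}$, then discard $X^r$, $f^r$ and $g^r$\;
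}
Form $w^0,w^1,w^2$ from $g$ and return the best of them\;
\end{algorithm}

The samples $g^r$ do not affect later rounds. Conditionally on $X^1,\dots,X^N$, the final vector $g$ therefore has law $\mathcal N(0,\overline X)$, where $\overline X=\frac1N\sum_rX^r$.

\subsection{Penalty for Graphs of Small Degree}\label{sec:small}

Suppose $\chi>\kappa^{24}$, and let $N=16\tau^{-2}$. We store the single vector $z^r=N^{-1/2}(f^1+\dots+f^r)$. Put $Z^r_{ijk}=\partial_{ij}z^r+\partial_{ik}z^r$ and
\[
R_r(f)=\E_{ijk}\,\one\big[|Z^{r-1}_{ijk}|\le\tau\big]\,(\partial_{ij}f+\partial_{ik}f)^2 .
\]
Then $0\le R_r(f)\le16\|f\|_\nu^2$. A cut $x$ has $|\partial_{ij}x+\partial_{ik}x|\ge2(1-\rho)>0.6$, so
\begin{equation}\label{eq:validsmall}
R_r(x)\ge\tfrac13\,\E_{ijk}\one\big[|Z^{r-1}_{ijk}|\le\tau\big].
\end{equation}
This inequality takes the place of the triangle inequalities in~\cite{FKL}.

\subsection{Penalty for Graphs of Large Degree}\label{sec:large}

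Suppose $\chi\le\kappa^{24}$, and let $N=\kappa^{-12}$. Here the penalty uses all earlier samples, so we compress them.

\paragraph{Compressed samples} Split the vertices into $\lceil n/N\rceil$ blocks of $N$ positions, padding the last block with zeros. In round $r$, choose one position from each block, uniformly and independently. Let $\tilde f^r$ equal $Nf^r$ at these positions and zero elsewhere. Only $\tilde f^r$ is stored. When the sample is needed, we compute
\[
\hat f^r=\clip(A\tilde f^r/\rho),
\]
where $\clip$ truncates each entry to $[-1/\kappa,1/\kappa]$.

\paragraph{Penalty function} For $1\le r\le N+1$, let $y^r_{ij}=N^{-1/2}(\partial_{ij}\hat f^1,\dots,\partial_{ij}\hat f^{r-1})$, so that $\|y^r_{ij}\|\le2/\kappa$. Dropping the superscript $r$, define
\[
\Sigma_i=\E_{j|i}\,y_{ij}y_{ij}^T,\qquad b_i(f)=\E_{j|i}\,(\partial_{ij}f)\,y_{ij},\qquad\Theta_i(f)=\E_{j|i}\,(\partial_{ij}f)\,y_{ij}y_{ij}^T,
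\]
and
\[
L_r(f)=\E_i\,b_i(f)^T(\Sigma_i+\kappa I)^{-1}b_i(f),\qquad T_r(f)=\E_i\|\Theta_i(f)\|_F^2,\qquad R_r=\kappa^{-3}T_r-L_r .
\]
The form $L_r$ measures how well the earlier samples predict $\partial_{ij}f$ around a vertex. Indeed,
\begin{equation}\label{eq:variational}
b_i^T(\Sigma_i+\kappa I)^{-1}b_i=\max\Big\{\big(\E_{j|i}(\partial_{ij}f)\langle a,y_{ij}\rangle\big)^2:\ \E_{j|i}\langle a,y_{ij}\rangle^2+\kappa\|a\|^2\le1\Big\}.
\end{equation}
By Cauchy--Schwarz, $0\le L_r(f)\le4\|f\|_\nu^2$ and $0\le T_r(f)\le64\kappa^{-4}\|f\|_\nu^2$. Both of our penalties thus satisfy
\begin{equation}\label{eq:norm}
|R_r(f)|\le\kappa^{-8}\|f\|_\nu^2,
\end{equation}
and Lemma~\ref{lem:oracle} applies to $\Phi+\lambda R_r$. The next lemma says that a good cut can be predicted well only if its third moments $\Theta_i$ are large.

\begin{lemma}\label{lem:valid}
Every cut $x$ satisfies
\[
L_r(x)-\kappa^{-3}T_r(x)\le(1-\rho)(1-\Phi(x))+5\kappa+2\kappa^{-2}\,\E_i\|\E_{j|i}\,y^r_{ij}\|^2 .
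\]
\end{lemma}

\begin{proof}
Fix $i$. Let $p=(1-\rho)/2$, $e_j=\one[s_{ij}x_ix_j=-1]$ and $p_i=\E_{j|i}e_j$. Then $x_i\partial_{ij}x=2(p-e_j)$. Let $a$ be feasible in \eqref{eq:variational}, and put $\ell_j=\langle a,y_{ij}\rangle$ and $\theta=\|\Theta_i(x)\|_F$. Since $\|a\|^2\le1/\kappa$,
\[
\E_{j|i}\,e_j\ell_j^2=p\,\E_{j|i}\ell_j^2-\tfrac12x_i\,a^T\Theta_i(x)a\le p+\frac\theta{2\kappa}.
\]
By Cauchy--Schwarz, $(\E_{j|i}e_j\ell_j)^2\le p_i(p+\theta/(2\kappa))$. Also $(\E_{j|i}\ell_j)^2\le\|\E_{j|i}y_{ij}\|^2/\kappa$. Using $4p\le1$ and $p_i\le1$, we get
\begin{align*}
\big(\E_{j|i}(\partial_{ij}x)\ell_j\big)^2&\le4(1+\kappa)(\E_{j|i}e_j\ell_j)^2+(1+\kappa^{-1})(\E_{j|i}\ell_j)^2\\
&\le4pp_i+\kappa+4\theta/\kappa+2\kappa^{-2}\|\E_{j|i}y_{ij}\|^2 .
\end{align*}
Finally, $4\theta/\kappa\le4\kappa+\kappa^{-3}\theta^2$ and $\E_ip_i=(1-\Phi(x))/2$. Maximize over $a$ and average over $i$.
\end{proof}

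\subsection{Running Time and Working Memory}

\begin{prop}\label{prop:cost}
Algorithm~\ref{alg:main} runs in time $m\kappa^{-\mathcal O(1)}$ and uses $\mathcal O(n)$ working memory.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:oracle}, it suffices to store $R_r$ and evaluate its gradient at a given $f$ within these bounds.

For the penalty of Section~\ref{sec:small}, treat one vertex $i$ at a time and sort its neighbors by $\partial_{ij}z^{r-1}$. For each $j$, the neighbors $k$ with $|Z^{r-1}_{ijk}|\le\tau$ form an interval. Prefix sums of $P_{ik}$ and $P_{ik}\partial_{ik}f$ then give the contribution of $i$ to the gradient. This takes total time $\mathcal O(m\log n)$ and memory $\mathcal O(n)$.

For the penalty of Section~\ref{sec:large}, all the compressed samples together occupy $\mathcal O(n+N)$ numbers. Treat the vertices in batches of $\lceil n/N^2\rceil$. For each batch, run through the pairs $l,l'<r$. Recompute $\hat f^l$ and $\hat f^{l'}$ in time $\mathcal O(m)$, and record the corresponding entries of $\Sigma_i$, $b_i(f)$ and $\Theta_i(f)$ for all $i$ in the batch. Next compute the vectors $(\Sigma_i+\kappa I)^{-1}b_i(f)$. A second run through the pairs applies the adjoints of the linear maps $b_i$ and $\Theta_i$, which gives the contribution of the batch to the gradient. The total time is $\mathcal O(N^4m)$. The memory is $\mathcal O(n+N^2)$, and this is $\mathcal O(n)$ because $N=n^{o(1)}$.
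\end{proof}

\section{Local Covariance of Embeddings of a Finite Graph}\label{sec:cov}

The size of the graph enters the approximation guarantee through the following lemma. Split the vector of a neighbor $j$ into a part $a_{ij}$ that is predictable from $i$ and a new part $h_{ij}$. If the predictable parts are too short to explain the correlation across edges, then the new parts cannot be spread over too many directions. The proof shows that otherwise the endpoint of a walk would reveal too much about the steps taken. Counting walks in this spirit is familiar from~\cite{ABS}.

\begin{lemma}\label{lem:cov}
For every $c_0\in(0,1)$ there is a constant $C_1$ such that the following holds. Let $v_i$, $a_{ij}$ and $h_{ij}$ be vectors in a Euclidean space with
\[
s_{ij}v_j=a_{ij}+h_{ij}\ \text{ for every directed edge},\qquad \E_{j|i}\,h_{ij}h_{ij}^T\preceq\mu I\ \text{ for every }i .
\]
Let $\theta\le1$, and let $G$ be a set of directed edges, closed under reversal and of measure at least $c_0$, on which
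\[
\|v_i\|\le2,\qquad\|a_{ij}\|^2\le\theta,\qquad s_{ij}\langle v_i,v_j\rangle\ge\theta+2c_0 .
\]
Then $\mu\ge e^{-C_1\sqrt{\log n}}$.
\end{lemma}

\begin{proof}
Let $b=c_0^2/18$ and $d=\lceil\sqrt{\log n}\rceil$. We may assume that $\sqrt\mu\le c_0b^{2d}/2$, since otherwise the conclusion holds.

Write $G_{ij}$ for the indicator of $G$. For a vector valued function $H$ on the vertices, let $(BH)(j)=\E_{i|j}G_{ij}H(i)$. This is a contraction for $\|H\|_\nu^2=\E_i\|H(i)\|^2$. Put $\bar h_{ij}=G_{ij}h_{ij}/3$, so that $\|\bar h_{ij}\|\le1$. Define tensor valued functions by
\[
H_0=1,\qquad H_{l+1}(j)=\E_{i|j}\,H_l(i)\otimes\bar h_{ij}\otimes\bar h_{ij}.
\]
By induction, $K_l(i,k)=\langle H_l(i),H_l(k)\rangle$ is nonnegative for all $i,k$. Let $p_l=\|H_l\|_\nu$ and $q_l=\|BH_l\|_\nu\le p_l$. In the next two steps, $\E$ averages over $j\sim\nu$ and two independent neighbors $i,k$ of $j$.

\paragraph{Upper bound on $p_{l+1}$} Since $K_l\ge0$,
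\begin{equation}\label{eq:up}
p_{l+1}^2=\E\,K_l(i,k)\langle\bar h_{ij},\bar h_{kj}\rangle^2\le\E\,G_{ij}G_{jk}K_l(i,k)=q_l^2 .
\end{equation}

\paragraph{Lower bound on $q_{l+1}$} We have
\[
\langle h_{ij},s_{jk}v_k\rangle=s_{ij}s_{jk}\langle v_j,v_k\rangle-\langle a_{ij},a_{jk}\rangle-\langle a_{ij},h_{jk}\rangle .
\]
Put $e=|\langle a_{ij},h_{jk}\rangle|$. If both edges lie in $G$, then $|\langle h_{ij},v_k\rangle|\ge2c_0-e$, and so $\langle h_{ij},v_k\rangle^2\ge4c_0^2-4c_0e$. Given $(i,j)\in G$, the mean of $e^2$ over $k$ is at most $\mu$. Thus
\[
\E\,G_{ij}G_{jk}K_l(i,k)\,e\le\big(\E\,G_{ij}\|H_l(i)\|^2e^2\big)^{1/2}\big(\E\|H_l(k)\|^2\big)^{1/2}\le\sqrt\mu\,p_l^2 .
\]
The function $k\mapsto\one[\|v_k\|\le2]\,H_l(k)\otimes(v_k/2)^{\otimes2}$ has norm at most $p_l$. Taking its inner product with $BH_{l+1}$ gives
\begin{equation}\label{eq:down}
q_{l+1}p_l\ge\frac1{36}\,\E\,G_{ij}G_{jk}K_l(i,k)\langle h_{ij},v_k\rangle^2\ge\frac19\big(c_0^2q_l^2-c_0\sqrt\mu\,p_l^2\big).
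\end{equation}

\paragraph{Iteration} We claim that $q_l\ge b^{l+1}p_l>0$ for $l\le d$. This holds for $l=0$, because $p_0=1$ and $q_0\ge c_0$. If it holds for some $l<d$, then $\sqrt\mu\,p_l^2\le c_0q_l^2/2$. So \eqref{eq:down} and \eqref{eq:up} give
\[
q_{l+1}\ge b\,q_l^2/p_l\ge b^{l+2}q_l\ge b^{l+2}p_{l+1}.
\]
This proves the claim. It also shows that $p_d\ge q_d\ge b^{(d+1)(d+2)/2}$.

\paragraph{Counting endpoints} Let $i_0,\dots,i_d$ be the stationary random walk with transition matrix $P$. By reversibility, $H_d(k)$ is the mean of $\bigotimes_{l=1}^d\bar h_{i_{l-1}i_l}^{\otimes2}$ given $i_d=k$. For fixed vectors $x_1,\dots,x_d$ of norm at most $1$,
\[
\nu_k\Big\langle H_d(k),\bigotimes_{l=1}^dx_l^{\otimes2}\Big\rangle=\E\Big[\one[i_d=k]\prod_{l=1}^d\langle\bar h_{i_{l-1}i_l},x_l\rangle^2\Big]\le\mu^d .
\]
For the inequality, drop the indicator and average over $i_d,i_{d-1},\dots,i_1$ in turn. The tensor $H_d(k)$ is itself an average of tensors of the form $\bigotimes_lx_l^{\otimes2}$, so $\nu_k\|H_d(k)\|^2\le\mu^d$. Summing over $k$ gives
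\[
b^{(d+1)(d+2)}\le p_d^2\le n\mu^d .
\]
Hence $\mu\ge b^{6d}n^{-1/d}$, which has the required form.
\end{proof}

\begin{remark}\label{rem:sharp}
The order $\sqrt{\log n}$ is optimal, as the short code graph of~\cite{BGHMRS} shows. Its vertices are the polynomials $q$ of degree at most $2$ on $\mathbb F_2^k$, so $\log n=\Theta(k^2)$. An edge adds the indicator of a random affine subspace of codimension $2$. Take all signs positive, $v_q=2^{-k/2}((-1)^{q(x)})_x$ and $a_{qq'}=v_q/2$. Then $\langle v_q,v_{q'}\rangle=1/2$ and $\|a_{qq'}\|^2=1/4$. The affine group is $2$-transitive, so the nonzero eigenvalues of $\E_{q'|q}h_{qq'}h_{qq'}^T$ all equal $\frac34(2^k-1)^{-1}$.
\end{remark}

\section{Approximation Algorithm for \textsc{MaxCut}}\label{sec:maxcut}

We now state the main result in full.

\begin{theorem}\label{thm:main}
Let $C$ be a symmetric diagonally dominant matrix, and let $\delta=e^{-\Theta(\sqrt{\log n})}$ be as in \eqref{eq:params}. Algorithm~\ref{alg:main} returns a cut $w$ with
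\[
(\agw+\delta/2)\opt\le\E[w^TCw]\le\opt .
\]
The best of $\lceil4\delta^{-1}\log n\rceil$ independent runs satisfies $w^TCw\ge(\agw+\delta/4)\opt$ with probability at least $1-1/n$. In both cases the running time is $m\,e^{\mathcal O(\sqrt{\log n})}$ and the working memory is $\mathcal O(n)$.
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. Until then, we analyze an \emph{ideal run}, in which the output of each call to Lemma~\ref{lem:oracle} is drawn from its law conditioned on success. Fix an optimal cut $x^\star$. We will derive a contradiction from the assumption
\begin{equation}\label{eq:nogain}
\E\val(w^l)\le\agw\val(x^\star)+\delta\qquad\text{for }l=0,1,2 .
\end{equation}
From now on, $v_i$, $\rho_{ij}$, $u_{ij}$ and $t_{ijk}$ refer to the random $\delta$-feasible matrix $\overline X$.

\subsection{Bounds on Spread, Skew and Penalty}

\begin{lemma}\label{lem:nogain}
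If \eqref{eq:nogain} holds, then
\begin{gather}
\E V(\overline X)=\mathcal O(\eta),\qquad\E S(\overline X)=\mathcal O(\eta),\qquad\Phi(x^\star)\ge\rho-\mathcal O(\sqrt\eta),\label{eq:flat}\\
\frac1N\sum_r\E R_r(x^\star)\le\frac1N\sum_r\E R_r[X^r]+\mathcal O(\eta).\label{eq:transfer}
\end{gather}
\end{lemma}

\begin{proof}
Averaging the guarantee of Lemma~\ref{lem:oracle} over the rounds gives
\begin{equation}\label{eq:avg}
\Phi[\overline X]+\frac\lambda N\sum_rR_r[X^r]\ge\Phi(x^\star)+\frac\lambda N\sum_rR_r(x^\star)-\delta .
\end{equation}
By \eqref{eq:norm}, $\Phi[\overline X]\ge\Phi(x^\star)-3\lambda\kappa^{-8}-\delta\ge\Phi(x^\star)-\eta^4$. Apply Lemma~\ref{lem:round} conditionally on $\overline X$, take expectations, and compare with \eqref{eq:nogain}. From \eqref{eq:r1} we get $\E V(\overline X)=\mathcal O(\eta)$, and then from \eqref{eq:r2} we get $\E S(\overline X)=\mathcal O(\eta)$.

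From \eqref{eq:r0} we get $\E\Phi[\overline X]\le\Phi(x^\star)+\mathcal O(\delta)$. Since $\E\Phi[\overline X]\ge\rho-\mathcal O(\sqrt\eta)$ by \eqref{eq:close}, the last bound of \eqref{eq:flat} follows. Substituting the upper bound on $\E\Phi[\overline X]$ in \eqref{eq:avg} gives \eqref{eq:transfer}, because $\delta/\lambda=\eta$.
\end{proof}

\subsection{Graphs of Small Degree}

\begin{lemma}\label{lem:small}
If $\chi>\kappa^{24}$, then \eqref{eq:nogain} is false.
\end{lemma}

\begin{proof}
Assume \eqref{eq:nogain}. We show that $u_{ij}$ and $u_{ik}$ are nearly opposite less often than they are equal.

For a fixed triple $(i,j,k)$, the sequence $Z^r=Z^r_{ijk}$ is a martingale. Given the past and $X^r$, its $r$th increment is Gaussian with variance $q_r/N$, where $q_r\le16$ is the conditional variance of $\partial_{ij}f^r+\partial_{ik}f^r$. In particular $q_r/N\le\tau^2$.

\paragraph{Time spent near zero} We use a discrete local time argument. The function $\psi(x)=\sqrt{x^2+\tau^2}$ is convex, and $\psi''\ge1/(12\tau)$ on $[-2\tau,2\tau]$. The conditional mean of $\psi(Z^r)-\psi(Z^{r-1})$ is therefore at least $c\,\one[|Z^{r-1}|\le\tau]\,q_r/(N\tau)$. Also $\E\psi(Z^N)\le5$. Summing over $r$ and averaging over triples gives $\frac1N\sum_r\E R_r[X^r]=\mathcal O(\tau)$. By \eqref{eq:validsmall} and \eqref{eq:transfer},
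\[
\Pr\big[\max\nolimits_r|Z^r|\le\tau\big]\le\frac1N\sum_r\Pr\big[|Z^{r-1}|\le\tau\big]=\mathcal O(\tau).
\]

\paragraph{Opposite pairs are rare} Let $\bar q=\frac1N\sum_rq_r=\|\partial_{ij}v+\partial_{ik}v\|^2$. Stop the martingale just before the sum of the variances $q_r/N$ exceeds $\tau^3$. The stopped martingale has second moment at most $\tau^3$, so by Doob's inequality it leaves $[-\tau,\tau]$ with probability at most $\tau$. It agrees with $Z^r$ when $\bar q\le\tau^3$. Hence $\Pr[\bar q\le\tau^3]=\mathcal O(\tau)$.

If $t_{ijk}\le-1+\tau^3/2$, then $\|u_{ij}+u_{ik}\|\le\tau^{3/2}$. In that case either $\bar q\le\tau^3$, or
\[
\|\partial_{ij}v-\sigma u_{ij}\|+\|\partial_{ik}v-\sigma u_{ik}\|\ge(1-\sigma)\tau^{3/2}.
\]
By \eqref{eq:close} and \eqref{eq:flat}, the latter event has probability $\mathcal O(\eta/\tau^3)$. So $\Pr[t_{ijk}\le-1+\tau^3/2]=\mathcal O(\tau)$.

\paragraph{Conclusion} Let $d$ be the least odd integer with $d\ge\tau^{-4}$. Since $t_{ijj}=1$,
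\[
\E\,t_{ijk}^d\ge\chi-\mathcal O(\tau)-(1-\tau^3/2)^d\ge\chi-\mathcal O(\tau).
\]
By \eqref{eq:moments} and \eqref{eq:flat}, the left side is $\mathcal O(\tau^{-8}\eta)=\mathcal O(\tau)$. Thus $\chi=\mathcal O(\kappa^{25})$, a contradiction.
\end{proof}

\subsection{Graphs of Large Degree}

In this subsection $\chi\le\kappa^{24}$. Let $\hat v_i=N^{-1/2}(\hat f^1_i,\dots,\hat f^N_i)$, so that $y_{ij}^{N+1}=\partial_{ij}\hat v$. We first show that compression loses little, and that each sample is poorly predicted by the earlier ones.

\begin{lemma}\label{lem:compress}
Assume \eqref{eq:nogain}. Let $(a,b)$ be a random pair of vertices, independent of the run, with both marginals equal to $\nu$. Then
\begin{equation}\label{eq:gram}
\E\big|\langle\hat v_a,\hat v_b\rangle-\overline X_{ab}\big|=\mathcal O(\kappa^6).
\end{equation}
Moreover,
\begin{equation}\label{eq:predict}
\frac1N\sum_r\E L_r(\hat f^r)\le(1-\rho)^2+\mathcal O(\kappa)\le0.097 .
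\end{equation}
\end{lemma}

\begin{proof}
Let $J_{ijk}=\langle\partial_{ij}v,\partial_{ik}v\rangle$, so that $|J_{ijk}|\le4$. By \eqref{eq:close} and \eqref{eq:flat}, $\E|J_{ijk}-\sigma^2t_{ijk}|=\mathcal O(\sqrt\eta)$. Using \eqref{eq:moments} with $d=1$ and $d=3$, we obtain
\begin{equation}\label{eq:J}
\E J_{ijk}=\mathcal O(\sqrt\eta),\qquad\E J_{ijk}^3=\mathcal O(\sqrt\eta).
\end{equation}

\paragraph{Compression error} Since $\E_{j|i}\partial_{ij}f=(Af-\rho f)_i$,
\[
\frac1N\sum_r\E\|Af^r-\rho f^r\|_\nu^2=\E J_{ijk}=\mathcal O(\kappa^{12}).
\]
Given $f^r$, the vector $\tilde f^r$ has mean $f^r$ and independent blocks. Bounding the variance of each block's contribution by its second moment gives
\[
\E\|A\tilde f^r-Af^r\|_\nu^2\le N\sum_{i,j}\nu_iP_{ij}^2\,\E(f_j^r)^2\le2N\chi\le2\kappa^{12}.
\]
Gaussian moment bounds give $\E\|\clip(f^r)-f^r\|_\nu^2=\mathcal O(\kappa^{12})$. As $\clip$ is $1$-Lipschitz, these three estimates imply
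\begin{equation}\label{eq:hat}
\frac1N\sum_r\E\|\hat f^r-f^r\|_\nu^2=\mathcal O(\kappa^{12}).
\end{equation}
The variables $f_a^rf_b^r-X^r_{ab}$ are martingale differences of bounded variance, so their average has second moment $\mathcal O(1/N)=\mathcal O(\kappa^{12})$. With \eqref{eq:hat} and Cauchy--Schwarz, this proves \eqref{eq:gram}.

\paragraph{First and third moments} Let $\hat J_{ijk}=\langle\partial_{ij}\hat v,\partial_{ik}\hat v\rangle$. Then $|\hat J_{ijk}|\le4\kappa^{-2}$, and $\E|\hat J_{ijk}-J_{ijk}|=\mathcal O(\kappa^6)$ by \eqref{eq:gram}. The vector $y^r_{ij}$ is an initial segment of $y^{N+1}_{ij}$, and hence $T_r\le T_{N+1}$ as quadratic forms. By \eqref{eq:J},
\begin{gather*}
\E\|\E_{j|i}\,y^r_{ij}\|^2\le\E\hat J_{ijk}=\mathcal O(\kappa^6),\\
\frac1N\sum_r\E T_r[X^r]\le\E T_{N+1}[\overline X]=\E\,\hat J_{ijk}^2J_{ijk}\le\E J_{ijk}^3+\mathcal O(\kappa^{-2})\,\E|\hat J_{ijk}-J_{ijk}|=\mathcal O(\kappa^4).
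\end{gather*}

\paragraph{Bound on $L_r$} By Lemma~\ref{lem:valid}, \eqref{eq:flat} and the first of these estimates, $-\E R_r(x^\star)\le(1-\rho)^2+\mathcal O(\kappa)$. By \eqref{eq:transfer} and the second,
\[
\frac1N\sum_r\E L_r[X^r]=\frac1N\sum_r\E\big(\kappa^{-3}T_r[X^r]-R_r[X^r]\big)\le(1-\rho)^2+\mathcal O(\kappa).
\]
The form $L_r$ is fixed before $f^r$ is drawn, so $\E L_r(f^r)=\E L_r[X^r]$. Since $0\le L_r\le4\|\cdot\|_\nu^2$, replacing $f^r$ by $\hat f^r$ changes the average by $\mathcal O(\kappa^6)$, by \eqref{eq:hat}. Finally, $(1-\rho)^2<0.0968$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\chi\le\kappa^{24}$, then \eqref{eq:nogain} is false.
\end{lemma}

\begin{proof}
Assume \eqref{eq:nogain}. We apply Lemma~\ref{lem:cov} to the vectors $\hat v_i$.

\paragraph{Splitting the increments} Fix $i$, and work in the space of functions on the neighbors of $i$, with inner product $\E_{j|i}\phi(j)\phi'(j)$. Let $\phi_r(j)=\partial_{ij}\hat f^r$, and define the operators
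\[
M_r=\Big(\kappa I+\frac1N\sum_{l\le r}\phi_l\otimes\phi_l\Big)^{-1},\qquad\Pi_r=I-\kappa M_{r-1}.
\]
Then $0\preceq\Pi_r\preceq I$. If $U$ is the map $a\mapsto(\langle a,y^r_{ij}\rangle)_j$, then $M_{r-1}=(\kappa I+UU^*)^{-1}$ and $U^*U=\Sigma_i$. So $\Pi_r=U(\Sigma_i+\kappa I)^{-1}U^*$, and $\langle\phi_r,\Pi_r\phi_r\rangle$ is the term of $L_r(\hat f^r)$ that belongs to $i$.

Define vectors in $\R^N$ by
\[
\ell_{ij}=N^{-1/2}\big((\Pi_r\phi_r)(j)\big)_r,\qquad h_{ij}=N^{-1/2}\big((\kappa M_{r-1}\phi_r)(j)\big)_r,\qquad a_{ij}=\rho\hat v_i+\ell_{ij}.
\]
Then $\ell_{ij}+h_{ij}=\partial_{ij}\hat v$, and so $s_{ij}\hat v_j=a_{ij}+h_{ij}$. Since $\Pi_r^2\preceq\Pi_r$, the bound \eqref{eq:predict} gives $\E\|\ell_{ij}\|^2\le0.097$.

\paragraph{Covariance of the new parts} We have $\langle\phi_r,M_{r-1}\phi_r\rangle\le4\kappa^{-3}\le N$. The Sherman--Morrison formula therefore gives
\[
\frac1N(M_{r-1}\phi_r)\otimes(M_{r-1}\phi_r)\preceq2(M_{r-1}-M_r).
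\]
Multiplying by $\kappa^2$ and summing, we find that $\frac1N\sum_r(\kappa M_{r-1}\phi_r)^{\otimes2}\preceq2\kappa^2M_0=2\kappa I$. The operator on the left has the same nonzero eigenvalues as the Gram matrix $\E_{j|i}h_{ij}h_{ij}^T$. Thus, for every $i$ and every outcome of the run,
\begin{equation}\label{eq:new}
\E_{j|i}\,h_{ij}h_{ij}^T\preceq2\kappa I .
\end{equation}

\paragraph{Good edges} Call a directed edge $(i,j)$ good if $\|\ell_{ij}\|^2\le0.21$ and each of
\[
\big|\|\hat v_i\|^2-1\big|,\qquad|s_{ij}\langle\hat v_i,\hat v_j\rangle-\rho|,\qquad|\langle\hat v_i,h_{ij}\rangle|
\]
is at most $10^{-4}$. By Markov's inequality, \eqref{eq:flat}, \eqref{eq:gram} and \eqref{eq:new}, a random edge fails to be good with probability at most $0.097/0.21+\mathcal O(\kappa)\le0.47$. Fix an outcome of the run in which the good edges have measure at least $0.53$. The set $G$ of edges that are good in both directions then has measure at least $0.06$.

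On $G$ we have $|\langle\hat v_i,\ell_{ij}\rangle|=|\langle\hat v_i,\partial_{ij}\hat v-h_{ij}\rangle|\le3\cdot10^{-4}$. Since $\rho^2<0.475$,
\[
\|a_{ij}\|^2\le\rho^2(1+10^{-4})+6\cdot10^{-4}+0.21\le0.686,\qquad s_{ij}\langle\hat v_i,\hat v_j\rangle\ge0.688 .
\]
Lemma~\ref{lem:cov}, with $\theta=0.686$, $c_0=10^{-3}$ and $\mu=2\kappa$, gives $2\kappa\ge e^{-C_1\sqrt{\log n}}$ for an absolute constant $C_1$. This contradicts \eqref{eq:params} when $C_0$ is large enough.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:small} and~\ref{lem:large}, the best of the three cuts in an ideal run has expected value greater than $\agw\val(x^\star)+\delta$. The actual run can be coupled to agree with an ideal run with probability at least $1-N\omega=1-\delta/2$. Since $0\le\val\le1$, its output satisfies
\[
\E\val(w)\ge\agw\val(x^\star)+\delta/2\ge(\agw+\delta/2)\val(x^\star).
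\]
It follows that $\val(w)\ge\agw\val(x^\star)+\delta/4$ with probability at least $\delta/4$. The probability that $\lceil4\delta^{-1}\log n\rceil$ independent runs all miss this value is at most $1/n$. By \eqref{eq:reduce}, both ratios carry over to $w^TCw$.

The bounds on time and memory follow from Proposition~\ref{prop:cost}. When runs are repeated, only the best cut found so far is kept.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with Shinde, Narayanan and Saunderson~\cite{SNS}} Theorem~\ref{thm:main} gives a better ratio than~\cite{SNS} for every $\epsilon$, and it replaces the factor $n^3/\epsilon^3$ in the running time by $n^{o(1)}$. The improvement is asymptotic. We have not optimized the exponents in \eqref{eq:params}, and the algorithm is not practical as stated. Its working memory is a larger multiple of $n$ than the $3n$ of~\cite{SNS}. It also reads the rows of $C$, whereas their iterations only multiply vectors by $C$. When a fixed loss $\epsilon$ is acceptable, the nearly linear time methods~\cite{AK,LP} remain faster.

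\paragraph{Role of the critical correlation} The proof of Lemma~\ref{lem:large} compares the upper bound $(1-\rho)^2$ from Lemma~\ref{lem:valid} with a lower bound close to $\rho(1-\rho)/2$ from Lemma~\ref{lem:cov}. It succeeds because $\rho>2/3$. Other problems, such as \textsc{Max-2SAT}, have different worst-case configurations and would need their own inequalities.

\paragraph{Size of the gain} Both the gain and the overhead in time are powers of $\kappa$, which is fixed by Lemma~\ref{lem:cov}. By Remark~\ref{rem:sharp}, that lemma cannot be improved in its stated generality. We do not know whether the ratio $\agw$ can be reached in time $m\log^{\mathcal O(1)}n$.

\begin{thebibliography}{99}
\small
\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62(5), 2015.
\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. In \emph{STOC}, 2007.
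\bibitem{BGHMRS} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra and D.~Steurer. Making the long code shorter. \emph{SIAM J. Comput.}, 44(5), 2015.
\bibitem{BKF} F.~G.~S.~L. Brand\~ao, R.~Kueng and D.~Stilck Fran\c{c}a. Faster quantum and classical SDP approximations for quadratic binary optimization. \emph{Quantum}, 6, 2022.
\bibitem{BGH} R.-D. Buhai, S.~Ghoshal, N.~Huang, P.~Kothari, E.~Lee, K.~Makarychev and Y.~Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.
\bibitem{CGL} H.-C. Chang, S.~Ghoshal and E.~Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.
\bibitem{FKL} U.~Feige, M.~Karpinski and M.~Langberg. Improved approximation of Max-Cut on graphs of bounded degree. \emph{J. Algorithms}, 43(2), 2002.
\bibitem{FS} U.~Feige and G.~Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Structures \& Algorithms}, 20(3), 2002.
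\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42(6), 1995.
\bibitem{HK} J.-T. Hsieh and P.~K. Kothari. Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm. In \emph{ICALP}, 2023.
\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37(1), 2007.
\bibitem{LP} Y.~T. Lee and S.~Padmanabhan. An $\widetilde{\mathcal O}(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. In \emph{COLT}, 2020. arXiv:1903.01859.
\bibitem{Lin} M.~Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv preprint, 2023.
\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171(1), 2010.
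\bibitem{OAI} OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.
\bibitem{SNS} N.~Shinde, V.~Narayanan and J.~Saunderson. Memory-efficient structured convex optimization via extreme point sampling. arXiv:2006.10945, 2020.
\bibitem{Tre} L.~Trevisan. Max Cut and the smallest eigenvalue. \emph{SIAM J. Comput.}, 41(6), 2012.
\bibitem{YTFUC} A.~Yurtsever, J.~A. Tropp, O.~Fercoq, M.~Udell and V.~Cevher. Scalable semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 3(1), 2021.
\bibitem{Zwick} U.~Zwick. Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. In \emph{STOC}, 1999.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
Square roots of vectors and the product $\circ$ are taken entrywise. Write $Q(f)=(\sqrt\nu\circ f)^TM(\sqrt\nu\circ f)$ with $M$ symmetric. Then $\|M\|\le2$, and a multiplication by $M$ costs one gradient evaluation. Let $\varepsilon=c\delta^2$ for a small constant $c$, and let $\beta=2\delta^{-1}\log n$. For $y\in\R^n$, put
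\[
H=\beta M-\operatorname{Diag}(y),\qquad Y=\frac{e^H}{\Tr e^H},\qquad d=\operatorname{diag}(Y),\qquad\Psi(y)=\log\Tr e^H+\nu^Ty .
\]

\paragraph{Iteration} Start at $y=0$. In each step, compute an estimate $\tilde d$ with $\|\tilde d-d\|_1\le\varepsilon$. Stop if $\|\tilde d-\nu\|_1\le3\varepsilon$. Otherwise replace $y$ by $y+\varepsilon b$, where $b=\sign(\tilde d-\nu)$. In this case $b^T(d-\nu)\ge2\varepsilon$, and the Golden--Thompson inequality $\Tr e^{H+H'}\le\Tr(e^He^{H'})$ gives
\[
\Psi(y+\varepsilon b)-\Psi(y)\le\log\sum_id_ie^{-\varepsilon b_i}+\varepsilon\nu^Tb\le-\varepsilon b^T(d-\nu)+\varepsilon^2\le-\varepsilon^2 .
\]
We have $\Psi(0)\le2\beta+\log n$, and $\Psi(y)\ge\sqrt\nu^{\,T}H\sqrt\nu+\nu^Ty\ge-2\beta$ for all $y$. So there are at most $5\beta/\varepsilon^2$ updates, and $\|H\|\le7\beta/\varepsilon$ throughout. If an estimate fails, we still stop after this many updates.

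\paragraph{Bound on the objective value} At termination, $\|\sqrt d-\sqrt\nu\|^2\le\|d-\nu\|_1\le4\varepsilon$. Let $x$ be a cut, and let $a=\sqrt d\circ x$, a unit vector. The entropy of $Y$ is at most $\log n$, so
\[
a^THa\le\log\Tr e^H=\langle H,Y\rangle-\Tr(Y\log Y)\le\langle H,Y\rangle+\log n .
\]
The terms in $y$ cancel, because $aa^T$ and $Y$ have the same diagonal. Hence
\[
\langle M,Y\rangle\ge a^TMa-\delta/2\ge Q(x)-\delta/2-\mathcal O(\sqrt\varepsilon).
\]
Rescaling the rows of $Y^{1/2}$ from lengths $\sqrt{d_i}$ to lengths $\sqrt{\nu_i}$ changes this matrix by at most $2\sqrt\varepsilon$ in Frobenius norm. So the matrix $X^\circ_{ij}=Y_{ij}/\sqrt{d_id_j}$ satisfies $Q[X^\circ]\ge Q(x)-\delta/2-\mathcal O(\sqrt\varepsilon)$.

\paragraph{Implementation} Let $F=(I+H/(2k))^k$ with $k=\lceil100(7\beta/\varepsilon)^2/\varepsilon\rceil$. Then $F=e^{H/2}(I+Z)$ with $\|Z\|\le\varepsilon/100$. Each row of $F$ therefore differs from the same row of $e^{H/2}$ by at most $\varepsilon/100$ times the length of the latter.

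Averaging $(F\zeta)_i^2$ over $\mathcal O(\varepsilon^{-2}\log(n\beta/(\varepsilon\omega)))$ independent vectors $\zeta\sim\mathcal N(0,I)$ estimates the squared length of each row of $F$ within a factor $1\pm\varepsilon/100$. By the chi-squared tail bound, this holds for all rows and all steps with probability at least $1-\omega$. Normalizing these estimates to sum to $1$ gives $\tilde d$.

At termination, let $F'$ be $F$ with each row divided by its estimated length, and put $X=F'F'^T$. Then $X$ is $\delta$-feasible. The rows of $F'$ are within $\mathcal O(\varepsilon)$ of Gram vectors of $X^\circ$, so $Q[X]\ge Q[X^\circ]-\mathcal O(\varepsilon)\ge Q(x)-\delta$. The description of $X$ consists of $y$ and the estimated lengths, and $F'\zeta$ is an exact sample from $\mathcal N(0,X)$. The vectors $\zeta$ are processed one at a time, so only a constant number of vectors is ever stored.
\end{proof}

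\end{document}
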